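# Differentially Private Projections: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed histogram of high-dimensional data becomes useful only after the data is projected onto fewer attributes. Vinterbo proposed in 2012 to choose attributes that preserve the conditional label frequencies, and gave a differentially private greedy algorithm for a surrogate objective. We ask how well the frequencies themselves can be preserved. Suppose that $k$ of the $m$ attributes discern all differently labelled records. We allow $k\Lambda$ attributes to be returned, and define the loss as the total variation error of the frequencies, summed over the $n$ records. Without privacy, loss zero is attainable in polynomial time once $\Lambda\ge\lceil2\ln n\rceil$. With $\epsilon$-differential privacy and unlimited time, expected loss $O(k\log m/\epsilon)$ is attainable.

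We show that privacy and polynomial time together cost more, and determine how much. Let $m=n$, let $k\ge n^{\Omega(1)}$, and let $k$, $\Lambda$ and $1/\epsilon$ be at most $n^{1/5}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial time $\epsilon$-differentially private algorithm has, for infinitely many $n$, worst case expected loss

$$\Omega\left(\frac{k\log n}{\epsilon}\left(\frac{\log n}{\log\Lambda}+\log\frac{\log n}{\epsilon}\right)\right).$$

We give a polynomial time private algorithm that attains this bound whenever $\Lambda\ge\ln^7(nm)$.

## 1 Introduction

A data holder who releases a differentially private histogram pays for privacy once, however many analyses are later run on it. Since the number of bins is exponential in the dimension, attributes must first be selected, and the selection must itself be private. No later analysis of the histogram can recover what this step discards.

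Vinterbo [17] observed that a set of attributes preserves all conditional label frequencies if it discerns every pair of differently labelled records that can be discerned at all. Following rough set theory [14], we call such a set a *reduct*, without requiring minimality. His algorithm PrivateKD approximately maximizes the number of discerned pairs. That guarantee does not carry over to the frequencies: PrivateKD can distort them for every record even when a single attribute is a reduct (Section 2.1). This leaves open how far any replacement for it can go.

Let $\lambda=\ln(nm)$ and

$$G=\frac{\ln n}{\ln\Lambda}+\ln\frac{\lambda}{\epsilon}.\tag{1}$$

For data with a reduct of size $k$, and in the parameter range of the abstract, the optimal worst case expected losses are as follows.

| Algorithm | Attributes allowed | Loss |
|---|---|---|
| polynomial time, not private | $\lceil 2k\ln n\rceil$ | $0$ |
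| private, unlimited time | $k\Lambda$ | $\Theta(k\lambda/\epsilon)$ |
| private, polynomial time | $k\Lambda$ with $\Lambda\ge\lambda^7$ | $\Theta(Gk\lambda/\epsilon)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

The first two rows follow from standard arguments. To establish the third, we *a.* construct two families of data sets, one forcing each term of (1), and *b.* present an algorithm that matches their sum. The lower bound needs only binary attributes and labels, and it also bounds the training error of every classifier built from the projected data. The algorithm needs no relation between $n$, $m$ and $k$, and tolerates data without a small reduct.

The gap is not caused by the difficulty of finding a small reduct alone, since the algorithm may return far more attributes than non-private greedy selection needs. Even $\Lambda=n^{1/5}$ leaves a factor of order $\log\log n+\log(1/\epsilon)$. The reason is that an efficient algorithm can be forced to find more than $k$ useful attributes, and each of them costs privacy to locate.

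**Other Related Work.** Su et al. [15] select attributes for projected histograms by a private correlation test. Gupta et al. [8] study private coverage when each individual contributes one summand to the objective. For that problem, Ghazi et al. [7] attain the optimal additive error $O(k\log m/\epsilon)$ in polynomial time, at any fixed approximation ratio below $1-1/e$. Our Algorithm 1 is their subsampled greedy method applied to weighted pairs. Our lower bound shows that their additive error is out of reach for frequencies. The quantity we use to measure the progress of splitting is close to the information content of Berman et al. [1].

Computational lower bounds for privacy often rest on cryptography, as in Ullman and Vadhan [16]. Georgiev and Hopkins [6] obtain gaps for algorithms with very small failure probability, including one from $\mathrm{RP}\ne\mathrm{NP}$. Hillebrand et al. [10] obtain a barrier for private voting from NP-hardness. Blanc et al. [2] base non-private tradeoffs between time and samples on NP-hardness. Our proof combines the packing argument [8,9] with the reduction from label cover to set cover of Lund and Yannakakis [11]. We know of no earlier published bound separating efficient from inefficient private algorithms for the projection problem.

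## 2 Methods

A data set has $n\ge2$ records, a set $A$ of $m$ attributes with finite ranges, and a label $f$. Throughout, $0<\epsilon\le1$, $1\le k\le m$ and $\Lambda\ge2$.

**Definition 1 ([5]).** *An algorithm is $\epsilon$-differentially private if, for every data set, replacing one record changes the probability of every output by a factor of at most $e^\epsilon$.*

Privacy is thus required whether or not a small reduct exists. Algorithms may toss coins with exactly specified biases. This does not affect the lower bound, as such coins can be simulated to exponential accuracy. Proofs are collected in Appendix A.

### 2.1 The Loss of a Projection

A set $S\subseteq A$ *discerns* two records if they differ on some attribute in $S$. The classes of records that $S$ does not discern are the *$S$-cells*, and $n_S(i)$ is the size of the cell of record $i$. Let $\hat p_S(i)$ be the distribution of labels in that cell. We define

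$$\mathrm{loss}(S)=\sum_{i=1}^n d_{\mathrm{TV}}\big(\hat p_S(i),\hat p_A(i)\big).$$

Let $P$ be the set of ordered pairs of records that have different labels and are discerned by $A$. Then $S$ is a reduct if it discerns all of $P$. The data is *consistent* if $A$ discerns all differently labelled records.

Give the pair $(i,i')$ weight $w^S(i,i')=1/n_S(i)$ if it belongs to $P$ and lies inside an $S$-cell, and weight zero otherwise. The total weight is

$$\Gamma(S)=\sum_{S\text{-cells }c}\gamma(c),\qquad\text{where }\gamma(c)=\frac{|P\cap c^2|}{|c|}.$$

Let $\Gamma^*=\min_{|S|\le k}\Gamma(S)$. This is zero exactly when there is a reduct of size at most $k$.

For binary labels, let $\mathrm{err}(S)$ be the sum over $S$-cells of the smaller label count. This is the least number of training errors of a classifier that uses only $S$.

**Proposition 1.**

*(a) $\mathrm{loss}(S)\le\Gamma(S)$, with equality for consistent data. For consistent data with binary labels, $\mathrm{err}(S)\le\mathrm{loss}(S)$.*

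*(b) If further attributes split a cell $c$ into cells $c'$, then $\sum_{c'}\gamma(c')\le\gamma(c)$. Hence $\Gamma$ is non-increasing.*

*(c) Deleting a record changes $w^S$ by at most $3$ in $\ell_1$ norm.*

We call parameters *admissible* if:

- $m=n$;
- $k$, $\Lambda$ and $1/\epsilon$ are integer functions of $n$, computable in time polynomial in $n$ and bounded by $n^{1/5}$ for large $n$;
- $k\ge n^\alpha$ for some constant $\alpha>0$ and all large $n$.

The standard bounds are the following.

**Proposition 2.**

*(a) If $\Gamma^*=0$, non-private greedy selection finds a reduct of size at most $\lceil2k\ln n\rceil$.*

*(b) The exponential mechanism [12] is $\epsilon$-differentially private and returns $k$ attributes with expected loss at most $\Gamma^*+12k\ln m/\epsilon$.*

*(c) For admissible parameters, every $\epsilon$-differentially private algorithm returning at most $k\Lambda$ attributes has expected loss $\Omega(k\lambda/\epsilon)$ on some data set with $\Gamma^*=0$.*

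**Why Pair Counts Do Not Suffice.** PrivateKD uses the score $F(S)$, which is the number of pairs in $P$ that $S$ discerns, divided by $n$. Take records $(i,y)$ with label $y$, for $1\le i\le n/2$ and $y\in\{0,1\}$. Let the first attribute equal $y$ and all others equal $i$.

The first attribute is a reduct, but until it is chosen its score exceeds that of the others by only $1$. With exponent $\epsilon'\le1$ and $K\le m/2$ steps, PrivateKD therefore picks it with probability at most $2eK/m$. Otherwise the loss is $n/2$.

### 2.2 Discerning Weighted Pairs

Let $w$ assign weights in $[0,1]$ to ordered pairs of records. Write $w(T)$ for the weight of the pairs that $T\subseteq A$ discerns. For a set $Z$ of pairs, write $Z(T)$ for the number of them that $T$ discerns.

**Algorithm 1.** Subsampled greedy selection, after [7].

> $\mathrm{Cover}(w,j,\eta)$
>
> 1. Put each pair $p$ into $Z$ independently with probability $\eta w(p)/2$.
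> 2. Set $T\leftarrow\emptyset$.
> 3. Repeat $j$ times: pick $a\in A$ with probability proportional to $2^{Z(T\cup\{a\})-Z(T)}$ and add it to $T$.
> 4. Return $T$.

**Lemma 1.** *Let $0<\eta\le1$ and $1\le j\le m$.*

*(a) Replacing $w$ by $w'$ changes the logarithm of each output probability by at most $\eta\|w-w'\|_1$.*

*(b) Except with probability $3(nm)^{-2}$,*

$$w(T)\ge\frac18\max_{|T^*|\le j}w(T^*)-\frac{12j\lambda}{\eta}.$$

### 2.3 A Polynomial Time Projection

A *label step* calls Cover with the weights $w^S$ and adds the result $T$ to $S$. This separates record $i$ from a fraction $1-n_{S\cup T}(i)/n_S(i)$ of its cell. We add up these fractions over label steps and call the sum the *height* $h(i)$. As $1-x\le\ln(1/x)$, a record in a cell of size $s$ can gain at most $\ln s$ further height.

If nearly all heights stay below $B$, then $O(B)$ label steps reduce $\Gamma$ by a constant factor, up to $\Gamma^*$ and noise. The trivial bound $B=O(\log n)$ is too large for our purpose.

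To obtain $B=O(G)$ we insert *splitting steps*, which ignore labels and break up the cells of records that have reached a given height. When there are many such records, this costs very little privacy. Afterwards a label step can raise only a few of them further.

For $r=0,1,\dots$ define

$$u_r(i)=\min\{1,\max\{0,h(i)-3r+1\}\}.$$

Let $w^{r,S}(i,i')=u_r(i)/n_S(i)$ for distinct records in the same $S$-cell, and zero for other pairs. Thus

$$w^{r,S}(T)=\sum_i u_r(i)\left(1-\frac{n_{S\cup T}(i)}{n_S(i)}\right).\tag{2}$$

**Algorithm 2.** The private projection. Calls with $j_r=0$ are skipped.

> 1. If $k\Lambda\ge m$, return $A$. If $k/\epsilon\ge n$, return $\emptyset$.
> 2. Set $S\leftarrow\emptyset$ and $h\leftarrow0$.
> 3. For each epoch $d=1,\dots,I$, perform the following round $32B$ times.
>    - *Splitting steps.* For $r=0,\dots,r^*$, repeat $J_r$ times: $S\leftarrow S\cup\mathrm{Cover}(w^{r,S},j_r,\eta_0/J_r)$.
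>    - *Label step.* Let $T\leftarrow\mathrm{Cover}(w^S,k,\eta_d)$. Add $1-n_{S\cup T}(i)/n_S(i)$ to each $h(i)$. Set $S\leftarrow S\cup T$.
> 4. Return $S$.

**Choosing the Parameters.** All parameters are independent of the data. Set

$$I=\lceil\log_2n\rceil,\qquad R=32I(I+1),\qquad\eta_0=\frac{\epsilon}{16R^2(I+1)},$$

$$\xi=8R\lambda,\qquad\tau=\frac{96R\lambda}{\eta_0},\qquad N=24\xi\tau k,\qquad\rho=\Lambda^{1/8}.$$

Start from $s_0=n$. As long as $s_r>N$, set

$$q_r=\min\{\rho,\,2\sqrt{s_r/N}\},\qquad s_{r+1}=s_r/q_r,\qquad j_r=k,\qquad J_r=\lceil2\xi q_r\rceil.$$

Let $r^*$ be the first index with $s_{r^*}\le N$, and set

$$J_{r^*}=\lceil\xi N/k\rceil,\qquad j_{r^*}=\lfloor k/(\tau J_{r^*})\rfloor,\qquad C=N/(j_{r^*}+1),$$

$$B=\min\{I+1,\ \lceil3r^*+3+\ln C+\ln(N/k)\rceil\},\qquad\eta_d=\frac{2^{d-I}\epsilon}{768B}\quad(1\le d\le I).$$

**Lemma 2.** *If every call of Cover satisfies the inequality in Lemma 1(b), then at most $5k$ records ever have height above $B-1$.*

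**Theorem 1.** *Let $nm$ exceed a suitable absolute constant, and let $\Lambda\ge\lambda^7$. Algorithm 2 is $\epsilon$-differentially private, runs in polynomial time, and returns at most $k\Lambda$ attributes. With probability at least $1-1/n$, and hence also in expectation,*

$$\mathrm{loss}(S)\le\tfrac43\Gamma^*+O(Gk\lambda/\epsilon).$$

## 3 Hard Data Sets

We encode a label cover instance as a data set and hide each useful attribute among many decoys. A satisfiable instance gives a reduct of size at most $k$. For an instance of small value, a good projection must contain about $\ell k$ hidden attributes, where $\ell$ is of order $G$. Too few records reveal the hiding places for a private algorithm to find that many. An accurate private algorithm would therefore tell the two cases apart.

### 3.1 Setup

**Label Cover.** An instance is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\psi:\Sigma\to\Sigma$ on each edge. An assignment of symbols to vertices satisfies an edge if $\psi$ maps the left symbol to the right symbol. The *value* is the largest fraction of edges that one assignment satisfies.

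We use two published results. Moshkovitz and Raz [13] reduce 3SAT of size $n_0$ to distinguishing value $1$ from value at most $\delta=\delta(n_0)$, with $n_0^{1+o(1)}\mathrm{poly}(1/\delta)$ edges and $\ln|\Sigma|\le\mathrm{poly}(1/\delta)$. Dinur and Steurer [4, Corollary 1.3] show that $j$-fold parallel repetition takes value at most $\delta$ to value at most $(4\delta)^{j/4}$.

Take $\delta=(\ln n_0)^{-\beta}$ for a small constant $\beta$, and $j=\lceil16/\beta\rceil$. For large $n_0$, this gives a polynomial time reduction to instances with

$$\ln|\Sigma|\le(\ln n_0)^{1/4},\qquad\text{value either }1\text{ or at most }(\ln n_0)^{-3}.\tag{3}$$

**Blocks and Attributes.** Fix admissible parameters. Choose $n\ge n_0$, polynomial in $n_0$, with $k\ge8|E|$. Let $g=\lfloor k/(4|E|)\rfloor$ and make $g\deg(v)$ copies of each vertex $v$. The number of copies is $\kappa=2g|E|$, which lies in $[k/4,k/2]$.

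For an integer $1\le\ell\le\ln n$ chosen below, set

$$L=\lceil\ln|\Sigma|\rceil+1,\qquad M=\lfloor\sqrt n\rfloor,\qquad Q=256\Lambda,$$

$$W=32\ell L\kappa,\qquad b=\frac{\kappa\ell}{32},\qquad t=\left\lfloor\frac{b\ln M}{8\epsilon W}\right\rfloor=\left\lfloor\frac{\ln M}{8192L\epsilon}\right\rfloor.$$

For each copy $v$ and symbol $\sigma$ there is a group of $M$ binary attributes $(v,\sigma,1),\dots,(v,\sigma,M)$. A secret $z$ marks one attribute in each group as *live*, uniformly and independently.

The records come in $W$ *blocks*. For each block we independently draw a uniform edge, with map $\psi$, and uniform copies $u$ and $v$ of its left and right endpoints. The block has two kinds of attributes:

- Its *left attributes* are the $(u,\sigma,\cdot)$ with $\psi(\sigma)$ defined. Their *key* is $\psi(\sigma)$.
- Its *right attributes* are the $(v,\sigma,\cdot)$. Their key is $\sigma$.

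A further $\lceil\log_2(W+1)\rceil$ attributes hold the block number, from $1$ to $W$. All other attributes are zero on the block. We pad to $n$ attributes with zero attributes, and to $n$ records with zero records of label $0$.

**Data Sets.** We fill the blocks in one of two ways. All random choices below are independent of $z$.

*Crowd.* Take $\ell=\lfloor\ln n/(2\ln(2Q))\rfloor$. A block has $t$ records of label $1$. Among the attributes of the block, they equal $1$ exactly on the live ones.

The block also has $\lceil4\sqrt n\,(2t+32Q\ln n)\rceil$ independent records of label $0$. To generate one, draw a uniform function $\phi:\Sigma\to\{0,1\}$. Give each left attribute the value $\phi(\text{key})$ and each right attribute the value $1-\phi(\text{key})$. Then keep each of these values independently with probability $1/Q$, and set it to zero otherwise. This is the usual random construction of cover-free families, applied to the gadget of [11].

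*Parity.* Take $\ell=\lfloor\frac14\log_2((\ln n)/\epsilon)\rfloor$. Draw independent uniform functions $\phi_1,\dots,\phi_t:\Sigma\to\{0,1\}$, shared by all blocks. For each $j\le t$ and $y\in\{0,1\}$, a block has one record of label $y$. Its live left attributes equal $\phi_j(\text{key})$, and its live right attributes equal $\phi_j(\text{key})\oplus y$. The remaining left and right attributes are zero.

Before padding, both families have at most $n^{0.7+o(1)}$ attributes and $n^{0.9+o(1)}$ records. In both, at most $2tW\le b\ln M/(4\epsilon)$ records depend on $z$.

### 3.2 Results

In Lemmas 3 and 4, $n_0$ is sufficiently large and either family may be used.

**Lemma 3.** *If the instance has value $1$, the data set is consistent and has a reduct of size at most $k$.*

**Lemma 4.** *Suppose the instance has value at most $(\ln n_0)^{-3}$. With probability $1-o(1)$ over the choices other than $z$, the following holds for all $z$. Every set $S$ of at most $k\Lambda$ attributes, fewer than $b$ of them live, has $\mathrm{err}(S)\ge tW/4$.*

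The next lemma is the packing argument. It holds for any $b\ge1$ and any collection of disjoint groups of $M$ attributes.

**Lemma 5.** *Suppose that the data sets $\mathcal D_z$ agree outside a fixed set of at most $b\ln M/(4\epsilon)$ records. Let an $\epsilon$-differentially private algorithm return at most $K\le b\sqrt M/e$ attributes. For uniform $z$, its output on $\mathcal D_z$ contains $b$ or more live attributes with probability at most $M^{-b/4}$.*

**Theorem 2.** *There is an absolute constant $c_0>0$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Fix admissible parameters and a polynomial time $\epsilon$-differentially private algorithm that returns a set $S$ of at most $k\Lambda$ attributes. For infinitely many $n$, there is a consistent data set with binary attributes and labels, and a reduct of size at most $k$, on which*

$$\mathbb E[\mathrm{loss}(S)]\ge\mathbb E[\mathrm{err}(S)]\ge c_0\,Gk\lambda/\epsilon.$$

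**Corollary 1.** *For admissible parameters with $\Lambda\ge\lambda^7$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the loss $O(Gk\lambda/\epsilon)$ of Algorithm 2 on data with a reduct of size $k$ cannot be improved to $o(Gk\lambda/\epsilon)$ by any polynomial time $\epsilon$-differentially private algorithm returning at most $k\Lambda$ attributes.*

## 4 Discussion

We determined the loss that polynomial time adds to private projection, for admissible parameters with $\Lambda\ge\lambda^7$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For constant $\epsilon$, the factor is of order $\log n/\log\log n$ when $\Lambda$ is polylogarithmic, and of order $\log\log n$ when $\Lambda$ is a power of $n$. When $1/\epsilon$ is a power of $n$, the factor is of order $\log n$ throughout the range. Theorem 2 applies to every efficient selection rule that might replace PrivateKD, however the histogram and the classifier are then computed.

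The two terms of $G$ have different sources. In the Crowd family, a few records must be separated from many, and extra attributes help because the many can pay for splitting. In the Parity family, no such majority exists within a block, and extra attributes do not help.

The results have limitations. Theorem 2 needs $k$ to be polynomially large. Some growth is necessary, since the exponential mechanism takes polynomial time for constant $k$, but slowly growing $k$ is not covered. We have no matching algorithm for $\Lambda<\lambda^7$, and we do not treat $(\epsilon,\delta)$-differential privacy. Finally, Theorem 1 concerns the frequencies in the data, not generalization. Its purpose is to show that the lower bound cannot be raised, and its constants and attribute counts are too large for practical histograms.

## A Proofs

**Proof of Proposition 1.** (a) An $S$-cell $c$ is a union of $A$-cells $U$, with label distributions $p_U$. Total variation distance is convex, and it is at most the probability that independent draws from the two distributions differ. The contribution of $c$ to the loss is therefore at most

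$$\frac1{|c|}\sum_{U\ne U'}|U||U'|\,d_{\mathrm{TV}}(p_U,p_{U'})\le\gamma(c).$$

Let $c_v$ be the records of $c$ with label $v$. For consistent data, each of them contributes $1-|c_v|/|c|$, and the sum over $c$ is $\gamma(c)$. With two labels this equals $2|c_0||c_1|/|c|\ge\min\{|c_0|,|c_1|\}$.

(b) For any division of the records into classes $v$, define the Gini impurity $\mathrm{Gini}(c)=|c|-\sum_v|c_v|^2/|c|$. By Cauchy–Schwarz, $|c_v|^2/|c|\le\sum_{c'}|c'_v|^2/|c'|$. Hence

$$\sum_{c'}\mathrm{Gini}(c')\le\mathrm{Gini}(c).\tag{4}$$

Take the classes to be the labels. Then $\gamma(c)=\mathrm{Gini}(c)-\Delta(c)/|c|$, where $\Delta(c)$ counts the differently labelled ordered pairs in $c$ that lie inside an $A$-cell. Since $\Delta(c)=\sum_{c'}\Delta(c')$, we have $\Delta(c)/|c|\le\sum_{c'}\Delta(c')/|c'|$, and (b) follows.

(c) Let the deleted record have a cell of size $s\ge2$, as otherwise nothing changes. Its own pairs have total weight at most $2$. The other pairs of the cell number at most $(s-1)^2$, and each changes by at most $1/(s(s-1))$. □

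**Proof of Proposition 2.** (a) Each greedy step discerns at least a fraction $1/k$ of the remaining pairs of $P$, and $|P|<n^2$.

(b) By Proposition 1(c), replacing a record changes $\Gamma(S)$ by at most $6$. So choosing a $k$-set with probability proportional to $\exp(-\epsilon\Gamma(S)/12)$ is $\epsilon$-differentially private. The expected excess over $\Gamma^*$ is at most $12/\epsilon$ times the entropy of the choice, which is at most $k\ln m$.

(c) Take $k$ groups of $M=\lfloor\sqrt n\rfloor$ attributes, with one live attribute in each. For each group, include $t'=\lfloor\ln M/(8\epsilon)\rfloor$ records of label $1$ that are non-zero only on its live attribute. Pad with zero attributes and with zero records of label $0$. The live attributes form a reduct.

By Lemma 5 with $b=k/2$, more than half of them are missed with probability $1-o(1)$. In that case more than $kt'/2$ records of label $1$ share a cell with $n-kt'\ge kt'$ records of label $0$. □

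**Proof of Lemma 1.** (a) Given $Z$, a sequence of picks forming $T$ has probability $2^{Z(T)}$ divided by a product of normalizing sums. Adding a pair to $Z$ at most doubles the numerator and decreases none of the sums.

Fix an output and a pair with sampling probability $x\le1/2$. The output has probability $F(x)=(1-x)F_0+xF_1$, where $0\le F_1\le2F_0$. Thus $|F'(x)|\le F_0\le2F(x)$. Changing the weights one pair at a time gives (a).

(b) Let $T^*$ attain the maximum, and let $\zeta=4j\lambda$. A sum $X$ of independent indicators with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. By Markov's inequality and a union bound over the at most $m^j$ outputs, except with probability $2(nm)^{-2}$ we have

$$Z(T)\le\eta w(T)+\zeta\qquad\text{and}\qquad Z(T^*)\ge\eta w(T^*)/4-\zeta.$$

Except with probability $jm2^{-6\lambda}\le(nm)^{-2}$, every pick has gain within $6\lambda$ of the best available. The best gain is always at least $(Z(T^*)-Z(T))/j$, where $T$ is the final set. Summing over the picks gives $2Z(T)\ge Z(T^*)-6j\lambda$. Together these inequalities give $\eta w(T)\ge\eta w(T^*)/8-9j\lambda$. □

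**Proof of Lemma 2.** There are $32BI\le R$ rounds. Records in the same cell have had equal heights at all earlier times. Let $N_r$ be the number of records with final height above $3r-1$. Only these records ever have $u_r>0$.

*The effect of splitting.* We claim that at every label step, with current set $S$, and for every $r\le r^*$,

$$R\,w^{r,S}(T)\le\frac{\xi N_r}{J_r}+\tau j_rJ_r\qquad\text{for all }|T|\le j_r.\tag{5}$$

This is trivial if $j_r=0$. Otherwise, note that $u_r$ does not change during the splitting steps of a round, and is constant on cells. By (2), $w^{r,S}(T)=\sum_cu_r(c)\,\mathrm{Gini}(c)$, where the classes defining Gini are the $T$-cells. By (4), this quantity does not increase as $S$ grows.

Consequently, each of the $J_r$ calls with index $r$ in this round discerned weight at least

$$\frac{w^{r,S}(T)}8-\frac{12j_r\lambda J_r}{\eta_0}.$$

By (2) and $1-x\le\ln(1/x)$, the weights these calls discerned sum to at most $\sum_iu_r(i)\ln n\le N_r\lambda$. Rearranging gives (5).

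*Few records reach height $3r^*$.* We show $N_r\le s_r$ for $r\le r^*$ by induction, starting from $N_0=n$. Each increment of height is less than $1$. A record with final height above $3r+2$ therefore gains more than $1$ in label steps that it begins with $u_r=1$. Summing (2) over the label steps and using (5), we get for $r<r^*$

$$N_{r+1}\le\frac{\xi s_r}{J_r}+\tau kJ_r\le\frac{s_r}{2q_r}+\frac{Nq_r}{8}\le\frac{s_r}{q_r}=s_{r+1}.$$

Here we used $J_r\le3\xi q_r$ and $q_r^2\le4s_r/N$.

Call a record or cell *tracked* once its height is at least $3r^*$. At most $N_{r^*}\le N$ records are ever tracked. Each has height below $3r^*+1$ at the moment it becomes tracked.

*Large children.* Consider a label step with output $T$. It divides each already tracked cell into *children*. Call a child *large* if it has more than $C$ records. There are fewer than $N/C=j_{r^*}+1$ large children in all.

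Some $T'\subseteq T$ with $|T'|\le j_{r^*}$ discerns any two large children of the same parent. To find it, add attributes one at a time, each increasing the number of classes into which $S\cup T'$ divides the large children (compare [3]).

Call a large child an *heir* if its $(S\cup T')$-cell contains more than half of its parent. A parent has at most one heir. Each record in any other large child contributes at least $1/2$ to $w^{r^*,S}(T')$. By (5) and the choice of $J_{r^*}$ and $j_{r^*}$, this weight is at most $2k/R$. Over the whole run, at most $4k$ records therefore lie in a large child that is not an heir.

*The remaining records.* Let $H=3r^*+1+\ln(N/k)$. Give each record one unit of mass when it becomes tracked. At a label step, spread the mass of each tracked cell of height below $H$ evenly over its heir, or discard it if there is no heir. Records of height at least $H$ keep their mass, and splitting steps move no mass.

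The total mass is at most $N$, and records in the same cell have equal mass. When a record passes from $c$ to its heir $c'$, its mass is multiplied by $|c|/|c'|\ge\exp(1-|c'|/|c|)$. The right side is the exponential of its gain in height.

Consider a record with final height above $H+1+\ln C$ that is not among the $4k$ records above. After the step in which it first reaches $H$, it still gains more than $\ln C$. Its cell after that step thus has more than $C$ records. So it passed to a large child, and hence to an heir, at every label step from becoming tracked through that step. It gained more than $\ln(N/k)$ in those steps, so its mass exceeds $N/k$. There are at most $k$ such records.

In total, at most $5k$ records exceed height $H+1+\ln C$. Either $B-1\ge H+1+\ln C$, or $B-1=I\ge\ln n$ and no record exceeds $B-1$. □

**Proof of Theorem 1.** The claims are immediate if the algorithm returns in line 1, since $\mathrm{loss}(A)=0$ and every loss is at most $n$. Assume it does not.

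*Size and time.* We have $q_r\ge2$, so $r^*\le I$. The total number of picks is at most

$$R(3I\xi\rho k+2k)=O(\lambda^6\Lambda^{1/8}k).$$

Since $\Lambda\ge\lambda^7$, this is at most $k\Lambda<m$ when $nm$ is large. In particular there are fewer than $m$ calls of Cover, and the running time is polynomial.

*The value of $B$.* Each step of the recursion either divides $4s_r/N$ by $\rho$ or replaces it by its square root. Hence $r^*\le\log_\rho n+\log_2\log_2n+1$. Both $N/k$ and $C\le N\tau J_{r^*}/k$ are at most $(\lambda/\epsilon)^{O(1)}$. It follows that $B=O(G)$.

*Privacy.* Fix the outputs of all earlier calls. The heights and weights are then functions of the data. We compare two neighboring data sets through the data set in which the differing record is deleted, keeping the parameters fixed and giving the pairs of that record weight zero.

By Proposition 1(c) and Lemma 1(a), the label steps have total privacy cost at most $\sum_d32B\cdot6\eta_d\le\epsilon/2$.

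For the splitting steps, we first bound the change in heights. Suppose the deleted record has a cell of size $s$ before some label step. For another record of that cell, the ratio $n_{S\cup T}/n_S$ changes from some $x/s$ to $x/(s-1)$ or $(x-1)/(s-1)$. This is a change of at most $1/(s-1)$. Records of other cells are unaffected. So the heights, and hence the values $u_r$, change by at most $R$ in total.

The change in $u_r$ contributes at most $R$ to the $\ell_1$ change of $w^{r,S}$. The deleted pairs and the changed cell size contribute at most $3$, as in Proposition 1(c). A splitting call thus costs at most $2(R+3)\eta_0/J_r\le8R\eta_0/J_r$. All splitting calls together cost at most $8R^2(I+1)\eta_0=\epsilon/2$.

*Loss.* With probability at least $1-3m(nm)^{-2}\ge1-1/n$, all calls satisfy Lemma 1(b). Assume they do, and define

$$\Phi=\sum_{S\text{-cells }c}\gamma(c)\max\{0,B-h(c)\}.$$

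Then $0\le\Phi\le B\,\Gamma(S)$. By Proposition 1(b), no step increases the contribution of any cell.

Consider a label step and a cell $c$ with $\beta=B-h(c)\ge1$. After the step, its parts $c'$ contribute

$$\sum_{c'}\gamma(c')\left(\beta-1+\frac{|c'|}{|c|}\right)\le(\beta-1)\gamma(c)+\sum_{c'}\frac{|P\cap c'^2|}{|c|}.$$

The right side is $\beta\gamma(c)$ minus the $w^S$-weight of the pairs in $c$ that $T$ discerns. By Lemma 2, the cells with $h(c)>B-1$ hold at most $5k$ records, and so carry weight at most $5k$. The step therefore lowers $\Phi$ by at least $w^S(T)-5k$.

Let $S^*$ attain $\Gamma^*$. The pairs that it does not discern have $w^S$-weight at most $\Gamma(S\cup S^*)\le\Gamma^*$. Hence $w^S(S^*)\ge\Gamma(S)-\Gamma^*$.

Let $\Gamma_d$ be the value of $\Gamma$ after epoch $d$, with $\Gamma_0\le n$. By Lemma 1(b), each of the $32B$ label steps of epoch $d$ lowers $\Phi$ by at least $(\Gamma_d-\Gamma^*)/8-17k\lambda/\eta_d$. The epoch starts with $\Phi\le B\Gamma_{d-1}$, so

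$$\Gamma_d\le\Gamma^*+\frac{136k\lambda}{\eta_d}+\frac{\Gamma_{d-1}}4.$$

Unrolling the recursion gives

$$\Gamma_I\le\tfrac43\Gamma^*+\frac{272k\lambda}{\eta_I}+1=\tfrac43\Gamma^*+O(Bk\lambda/\epsilon).$$

Proposition 1(a) and $B=O(G)$ give the stated bound. The failure event adds at most $1$ to the expectation. □

**Proof of Lemma 3.** Give each copy the symbol of its vertex in a satisfying assignment. Select the $\kappa$ corresponding live attributes, together with the block number. These are at most $k/2+O(\log n)\le k$ attributes.

The block number discerns different blocks from each other and from the padding. Within a block, we have selected one left and one right attribute, and they have the same key. In the Crowd family, both equal $1$ exactly on the records of label $1$. In the Parity family, their sum modulo $2$ is the label. □

**Proof of Lemma 4.** Call a block *open* for $S$ if:

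- $S$ contains at most $Q$ of its left and right attributes;
- at most $\ell$ of these are live;
- no live left attribute in $S$ has the key of a live right attribute in $S$.

*At least half of the blocks are open.* Let $X$ be the set of pairs (copy, symbol) whose live attribute is in $S$. Let $Y$ be the set of copies with more than $Q/2$ attributes in $S$. Then $|X|<b$, and $|Y|\le2k\Lambda/Q\le\kappa/32$. A block that is not open satisfies one of the following.

1. It has an endpoint in $Y$.
2. Its endpoints carry more than $\ell$ pairs of $X$.
3. Its endpoints carry at most $\ell$ pairs of $X$, two of which satisfy its edge.

Fix any $X$ and $Y$ of these sizes, and draw a block. Each endpoint is uniform among the $\kappa/2$ copies on its side. The first event thus has probability at most $1/16$. So does the second, by Markov's inequality.

For the third, assign to each vertex a random symbol that $X$ lists for a random copy of it, or any symbol if that copy has none. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability of the third event. That probability is therefore at most $\ell^2(\ln n_0)^{-3}\le1/16$, because $\ell\le\ln n=O(\ln n_0)$.

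By Hoeffding's inequality, more than half of the blocks satisfy one of the three conditions with probability at most $e^{-W/8}=e^{-4\ell L\kappa}$. The number of choices of $(X,Y)$ is at most

$$|\Sigma|^{b}(1+1/|\Sigma|)^{\kappa|\Sigma|}\,2^\kappa\le e^{2\ell L\kappa}.$$

So with probability $1-o(1)$, at least $W/2$ blocks are open, simultaneously for all $z$ and $S$ as in the lemma.

It remains to find, in every open block, $t/2$ disjoint pairs of differently labelled records that $S$ does not discern. Every classifier using only $S$ errs on one record of each such pair.

*Crowd.* Fix a block and a set $U$ of at most $Q$ of its attributes. Fix $U_1\subseteq U$ of size at most $\ell$ in which no left key equals a right key. A record of label $0$ equals $1$ on $U_1$ and $0$ on $U\setminus U_1$ with probability at least

$$2^{-\ell}Q^{-\ell}(1-1/Q)^Q\ge\frac1{4\sqrt n}.$$

The expected number of such records is at least $2t+32Q\ln n$. By the Chernoff bound, there are fewer than $t$ with probability at most $n^{-4Q}$.

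There are at most $W(2n+1)^Q\le n^{3Q}$ choices of the block, $U$ and $U_1$. With probability $1-o(1)$, every open block therefore has $t$ records of label $0$ that agree on $S$ with its $t$ records of label $1$.

*Parity.* We require that on every set of $q\le\ell$ symbols, each of the $2^q$ patterns is taken by at least $t2^{-q}/2$ of the functions $\phi_j$. By the Chernoff bound, this fails with probability at most

$$(2|\Sigma|+1)^\ell\exp(-t2^{-\ell}/8)\le\exp(2\ell L-t2^{-\ell}/8).$$

Put $x=(\ln n)/\epsilon$. By (3), $\ell L=O(x^{1/4}\ln x)$ and $t2^{-\ell}=\Omega(x^{1/2})$. The failure probability is thus $o(1)$.

In an open block, the live attributes in $S$ have $q\le\ell$ distinct keys, and each key occurs on one side only. Consider a record of label $1$ with a given pattern on these keys. It agrees on $S$ with every record of label $0$ in the block whose pattern is obtained by flipping the right keys. Each of the $2^q$ patterns thus supplies at least $t2^{-q}/2$ disjoint pairs, for a total of at least $t/2$. □

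**Proof of Lemma 5.** For uniform $z$, a fixed set of at most $K$ attributes contains $b$ or more live ones with probability at most

$$\binom K{\lceil b\rceil}M^{-\lceil b\rceil}\le\left(\frac{eK}{bM}\right)^{\lceil b\rceil}\le M^{-b/2}.$$

The same bound holds for the output on a fixed data set $\mathcal D_{z_0}$, which is independent of $z$. By group privacy, passing from $\mathcal D_{z_0}$ to $\mathcal D_z$ multiplies each output probability by at most $M^{b/4}$. □

**Proof of Theorem 2.** The first inequality is Proposition 1(a). Suppose that the second fails for all large $n$ and all data sets as in the statement.

Given a 3SAT formula, form the instance (3). Build a random data set from whichever family has the larger $\ell$. For Crowd, $\ell\ge\ln n/(40\ln\Lambda)$. For Parity, $\ell\ge\frac14\ln(\lambda/\epsilon)$ when $n$ is large. Thus $\ell=\Omega(G)$. Since $t\to\infty$ by (3),

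$$tW\ge\frac{b\ln M}{16\epsilon}=\Omega(Gk\lambda/\epsilon),$$

with an absolute constant. Choose $c_0$ so that $c_0Gk\lambda/\epsilon\le tW/12$.

Run the algorithm, and accept if $\mathrm{err}(S)<tW/4$. This takes randomized polynomial time.

If the formula is satisfiable, Lemma 3 and our supposition give $\mathbb E[\mathrm{err}(S)]\le tW/12$. By Markov's inequality, we accept with probability at least $2/3$.

If it is unsatisfiable, then outside an event of probability $o(1)$, Lemma 4 shows that acceptance requires $S$ to contain at least $b$ live attributes. Condition on all choices in the construction other than $z$. For large $n$ we have $k\Lambda\le128b\Lambda\le b\sqrt M/e$, so Lemma 5 applies. We therefore accept with probability at most $o(1)+M^{-b/4}=o(1)$.

Hence 3SAT is in BPP. □

Corollary 1 follows from Theorems 1 and 2.
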